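\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,bm}

\def\D{\Delta}
\def\la{\lambda}
\def\e{\varepsilon}
\def\Re{\mathfrak{Re}\,}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\title{The Radius of Convergence of the Perturbation Series of the Trust-Region Subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sensitivity of the trust-region subproblem (TRS) is described to first order by two condition numbers of Feng and Wu, one for the solution and one for the Lagrange multiplier. Their theory does not say how large a perturbation the expansion can tolerate. We answer this question for the \emph{easy case} with a positive multiplier, with normwise perturbations of the matrix and the gradient taken in the worst direction. First, we determine the radius of convergence of the perturbation series of every such problem up to an absolute constant factor. The two condition numbers alone do not determine it. Second, for every $s\geq2$ we find the exact infimum of the radius, relative to the norm of the shifted Hessian, over the problems whose solution has condition number at most $s$. The infimum is asymptotic to $1/\sqrt{27s^3}$, and the underlying inequality extends Kato's half-gap theorem for a simple smallest eigenvalue. Third, for perturbations up to a fixed fraction of the radius, we give matching upper and lower bounds, within absolute constants, for the remainder of the first-order expansion of the solution. All constants are explicit and independent of the dimension.
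\end{abstract}

\section{Introduction}
This paper concerns the range of validity of perturbation expansions for the trust-region subproblem (TRS)
\begin{equation}\label{trs}
\min_{\|\bm x\|\leq\D}\left\{\frac12\bm x^TA\bm x+\bm x^T\bm g\right\},
\end{equation}
with $A=A^T\in\mathbb R^{n\times n}$, $n\geq2$, $\bm g\in\mathbb R^n$ and $\D>0$. Problem \eqref{trs} is solved at each step of a trust-region method \cite{CGT}, and it contains norm-constrained least squares as a special case. Dividing $\bm x$ and $\bm g$ by $\D$, we assume that $\D=1$. The optimality conditions are classical.

\begin{theorem}\cite{CGT,MS}\label{opt}
A vector $\bm x_*$ with $\|\bm x_*\|\leq1$ solves \eqref{trs} exactly when, for some $\la_*\geq0$, the matrix $A_*=A+\la_*I$ satisfies
$$
A_*\bm x_*=-\bm g,\qquad \la_*(1-\|\bm x_*\|)=0,\qquad A_*\succcurlyeq\bm O.
$$
\end{theorem}

The problem is in the \emph{easy case} if $A_*\succ\bm O$, and in the \emph{hard case} if $A_*$ is singular. Except in Remark \ref{kato}, \emph{we assume that \eqref{trs} is in the easy case and that $\la_*>0$.}

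Let $A(\e)=A+\e E$ and $\bm g(\e)=\bm g+\e\bm e$. We call $(E,\bm e)$ a \emph{direction} if $E=E^T$ and $\bm e$ are real and $\|E\|+\|\bm e\|\leq1$. (Before scaling, this norm is $\|E\|+\|\bm e\|/\D$.) By the implicit function theorem, the equations
\begin{equation}\label{kkt}
(A(\e)+\la I)\bm x=-\bm g(\e),\qquad \bm x^T\bm x=1
\end{equation}
have a unique holomorphic solution $(\bm x(\e),\la(\e))$ near $\e=0$ that starts at $(\bm x_*,\la_*)$. For real $\e$ it gives the solution and the multiplier of the perturbed TRS as long as $\la(\e)\geq0$ and $A(\e)+\la(\e)I\succcurlyeq\bm O$, and in particular for small $\e$. We call its Taylor series at $0$ the \emph{perturbation series}, and define
\begin{equation}\label{defR}
R=\inf_{\text{directions }(E,\bm e)}\big\{\text{radius of convergence of the series of }\bm x(\e)\big\}.
\end{equation}

Feng and Wu \cite{FW} computed the linear terms of these series and derived from them the condition numbers $s(\bm x_*)=\|A_*\|/\sigma$ and $s(\la_*)=\ell$, where
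\begin{equation}\label{sigell}
\sigma=\min_{\bm z\perp\bm x_*,\ \|\bm z\|=1}\bm z^TA_*\bm z,\qquad
\ell=\frac{\|A_*^{-1}\bm x_*\|}{\bm x_*^TA_*^{-1}\bm x_*}.
\end{equation}
They showed that both can stay bounded while $\kappa(A_*)=\|A_*\|\|A_*^{-1}\|$ tends to infinity. Their estimates hold for sufficiently small $\e$ and have an unspecified $\mathcal O(\e^2)$ remainder. Other work on the stability of \eqref{trs} treats continuity of the solution map \cite{LTY}, H\"olderian error bounds \cite{JL}, local H\"older continuity with exponent $1/3$ for ball-constrained least squares \cite{WH1}, and the existence of smooth local selections \cite{WH2}. We know of no estimate of $R$ in this literature.

For eigenvalue problems the analogous question has a classical answer. Kato \cite[Section II.3.5]{Kato} proved that the series for a simple eigenvalue of a symmetric matrix and its eigenprojection converge when the perturbation is smaller than half the spectral gap, and that this is sharp. Kloeckner \cite{Kl} gave a radius for nonnormal operators in terms of the eigenvalue condition number and the reduced resolvent. The multiplier $\la_*$ is an eigenvalue of a nonnormal matrix of order $2n$ \cite{AINT}. However, its condition number as such an eigenvalue can be arbitrarily large when $s(\bm x_*)$ and $s(\la_*)$ are close to $1$ \cite[Example 1]{FW}, so we work with \eqref{kkt} directly.

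Our results are stated in terms of
\begin{equation}\label{chi}
\nu=\frac1{\bm x_*^TA_*^{-1}\bm x_*},\qquad \chi=\ell^2+\frac{\nu}{2\sigma},
\end{equation}
which need no computation beyond that in \eqref{sigell}, and of the function
\begin{equation}\label{Phi}
\Phi(s)=\max_{0\leq\phi\leq\pi/2}\ \sin\phi\,\Big(\cos\phi-\sqrt{1-1/s}\Big),\qquad s\geq1.
\end{equation}
We make three contributions. First, every problem satisfies
\begin{equation}\label{main1}
\frac{\sigma}{\sqrt{27\chi}}\ \leq\ \sigma\chi\,\Phi(\chi)\ \leq\ R\ \leq\ \frac{13\,\sigma}{\sqrt\chi},
\end{equation}
and the constant $\sqrt{27}$ is best possible. Second, for every $s\geq2$ and every $n\geq2$,
\begin{equation}\label{main2}
\inf\left\{\frac{R}{\|A_*\|}:\ s(\bm x_*)\leq s\right\}=\Phi(s).
\end{equation}
Here $\Phi(s)\sim1/\sqrt{27s^3}$ as $s\to\infty$. Thus the relative radius can be as small as the power $-3/2$ of the condition number, whereas for linear systems and symmetric eigenvectors the power is $-1$. Both \eqref{main1} and \eqref{main2} remain true if $R$ is defined by the series of $\la(\e)$. Third, for real perturbations of size at most $\sigma\tau$, where $\tau\leq1/(6\sqrt\chi)$, the largest remainder of the first-order expansion of $\bm x(\e)$ equals $\ell\tau^2+(\nu/\sigma)\tau^3$ up to absolute constants.

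The paper proceeds as follows. Section 2 collects facts about $\chi$ and $\Phi$. Section 3 proves the lower bounds in \eqref{main1}. Section 4 proves the upper bound and \eqref{main2}. Section 5 treats the remainder. Section 6 gives examples in closed form, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb C^n$ and for the induced matrix norm, $(\cdot)^T$ for the transpose without conjugation, $(\cdot)^H$ for the conjugate transpose, and $\Re$ for the real part. In particular, $|\bm x^T\bm x|\leq\|\bm x\|^2$ for complex $\bm x$.

\section{The Quantities That Control the Expansion}
Let the columns of $Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\bm x_*^\perp$, and put
$$
H=Q^TA_*Q,\quad \bm k=-H^{-1}Q^TA_*\bm x_*,\quad \bm w=\bm x_*+Q\bm k,\quad G=QH^{-1}Q^T.
$$
Then $\sigma$ is the smallest eigenvalue of $H$, and $\|G\|=1/\sigma$. Since $Q^TA_*\bm w=\bm0$ and $\bm w^T\bm x_*=1$, we have $\bm w=\nu A_*^{-1}\bm x_*$. Hence
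\begin{equation}\label{ids}
A_*\bm w=\nu\bm x_*,\quad \nu=\bm w^TA_*\bm w,\quad \ell^2=\|\bm w\|^2=1+\|\bm k\|^2,\quad GA_*=I-\bm w\bm x_*^T,
\end{equation}
where the last identity is checked on $\bm w$ and on the columns of $Q$. We also fix a real unit vector $\bm v$ such that
\begin{equation}\label{v}
G\bm v=\bm v/\sigma,\qquad a:=\bm w^T\bm v\in[0,\ell].
\end{equation}
Note that $\bm v\perp\bm x_*$.

Write $\bm d=\bm x-\bm x_*$, $\delta=\la-\la_*$ and $c=\bm d^T\bm d/2$. Then \eqref{kkt} says that $\bm x_*^T\bm d=-c$ and $A_*\bm d+\delta\bm x_*+\bm p=\bm0$, where $\bm p=\e(E\bm x+\bm e)+\delta\bm d$. A vector that is annihilated by both $G$ and $\bm w^T$ is zero. Therefore, when $\bm x^T\bm x=1$, the first equation in \eqref{kkt} is equivalent to
\begin{equation}\label{fix}
\bm d=-G\bm p-c\,\bm w,\qquad \delta=\nu c-\bm w^T\bm p.
\end{equation}
The linear terms of \eqref{fix} are the formulas of \cite[Section 3.1]{FW}:
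\begin{equation}\label{first}
\bm x'(0)=-G(E\bm x_*+\bm e),\qquad \la'(0)=-\bm w^T(E\bm x_*+\bm e).
\end{equation}

We need two lemmas. The first one also sharpens the bound $s(\la_*)\leq\sqrt{\kappa(A_*)}$ of \cite{FW}, because $s(\bm x_*)\leq\kappa(A_*)$.

\begin{lemma}\label{chis}
We have $\ell^2\leq s(\bm x_*)$ and $1\leq\chi\leq\max\{s(\bm x_*),2\}$.
\end{lemma}
\begin{proof}
Let $s\geq s(\bm x_*)$ and $s>1$. Consider
$\bm z=\bm x_*-\frac1{s-1}Q\bm k=\bm w-\frac s{s-1}Q\bm k$. By \eqref{ids},
$$
\nu+\frac{\sigma s^2\|\bm k\|^2}{(s-1)^2}\leq\bm z^TA_*\bm z\leq s\sigma\|\bm z\|^2=s\sigma\left(1+\frac{\|\bm k\|^2}{(s-1)^2}\right).
$$
This rearranges to $0\leq\nu/\sigma\leq\frac s{s-1}(s-\ell^2)$. Letting $s$ decrease to $s(\bm x_*)$ gives the first claim. If $s\geq2$, then $s/(s-1)\leq2$, and so $\chi\leq s$. Finally, $\chi\geq\ell^2\geq1$.
\end{proof}

For $s\geq1$, define $\phi_0\in(0,\pi/2]$ and $h$ by
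\begin{equation}\label{h}
\sin^2\phi_0=1/s,\qquad h(\phi)=\sin\phi\,(\cos\phi-\cos\phi_0).
\end{equation}

\begin{lemma}\label{Philem}
The function $h$ is positive on $(0,\phi_0)$, and the maximum $\Phi(s)$ is attained at the point $\phi_1\in[\phi_0/2,\phi_0)$ given by
$$
4\cos\phi_1=\cos\phi_0+\sqrt{8+\cos^2\phi_0}.
$$
Moreover, $s^{3/2}\Phi(s)$ is nonincreasing, equals $1/2$ at $s=1$, and tends to $1/\sqrt{27}$ as $s\to\infty$.
\end{lemma}
\begin{proof}
Clearly $h>0$ on $(0,\phi_0)$ and $h\leq0$ on the rest of $[0,\pi/2]$. The derivative $h'(\phi)=\cos2\phi-\cos\phi_0\cos\phi$ is positive for $0\leq\phi<\phi_0/2$, and $h'(\phi_1)=0$ is a quadratic equation for $\cos\phi_1$. The substitution $\sin\phi=p\sin\phi_0$ gives
$$
s^{3/2}\Phi(s)=\max_{0\leq p<1}\frac{p(1-p^2)}{\sqrt{1-p^2/s}+\sqrt{1-1/s}}.
$$
The denominator increases with $s$ and tends to $2$ uniformly in $p$. The maximum of $p(1-p^2)$ is $2/\sqrt{27}$, and that of $p\sqrt{1-p^2}$ is $1/2$.
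\end{proof}

\section{When the Perturbation Series Converges}
In this section, $\phi_0$ and $h$ are given by \eqref{h} with $s=\chi$. We use the graph coordinates that are standard for invariant subspaces \cite{St}. For $\bm y\in\mathbb C^{n-1}$ with $\|\bm y\|<1$, let
\begin{equation}\label{chart}
m=\sqrt{1+\bm y^T\bm y}-1,\qquad \bm x=\frac{\bm x_*+Q\bm y}{1+m},\qquad Z=Q^T-\bm y\bm x_*^T,
\end{equation}
with the principal square root. Then $\bm x^T\bm x=1$, the kernel of $Z$ is spanned by $\bm x$, and $\|Z\|^2=1+\|\bm y\|^2$. Thus \eqref{kkt} holds for some $\la$ if and only if $Z$ annihilates $A_*(\bm x-\bm x_*)+\e(E\bm x+\bm e)$, and in that case
\begin{equation}\label{lam}
\la=-\bm x^T\big(A(\e)\bm x+\bm g(\e)\big).
\end{equation}
After multiplication by $1+m$, the condition becomes $F(\bm y)+\e F_1(\bm y)=\bm0$, where
$$
F(\bm y)=ZA_*(Q\bm y-m\bm x_*),\qquad F_1(\bm y)=Z\big(E(\bm x_*+Q\bm y)+(1+m)\bm e\big).
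$$
Both maps are holomorphic in the unit ball. We have $Q\bm y-m\bm x_*=Q(\bm y+m\bm k)-m\bm w$, as well as $ZA_*Q=(I+\bm y\bm k^T)H$ and $ZA_*\bm w=-\nu\bm y$. Also $|1+m|^2\leq1+\|\bm y\|^2$. Hence, for every direction,
\begin{equation}\label{F}
F(\bm y)=(I+\bm y\bm k^T)H(\bm y+m\bm k)+\nu m\bm y,\qquad \|F_1(\bm y)\|\leq1+\|\bm y\|^2.
\end{equation}

We count zeros with Rouch\'e's theorem in several variables.

\begin{lemma}\cite[Section 2]{AY}, \cite[Chap. 9]{Ll}\label{rouche}
Let $f_1,f_2$ be holomorphic maps into $\mathbb C^N$, defined near a closed ball of $\mathbb C^N$, with $\|f_2\|<\|f_1\|$ on its boundary. Then $f_1$ and $f_1+f_2$ have the same finite number of zeros in the ball, counted with multiplicity. The multiplicity of a zero is a positive integer, and it equals $1$ if and only if the Jacobian there is nonsingular.
\end{lemma}

For complex $\bm y$, the modulus of $m$ can exceed its value at a real vector of the same norm. The next lemma lets us avoid the resulting loss.

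\begin{lemma}\label{scalar}
Let $0<t<1$, $|\zeta|\leq t^2$, $m=\sqrt{1+\zeta}-1$ and $m_0=\sqrt{1+t^2}-1$. Then
$$
|m|\leq\frac{t^2}{1+\sqrt{1-t^2}}\qquad\text{and}\qquad\Big|m+\frac{t^2}2\Big|\leq m_0+\frac{t^2}2.
$$
\end{lemma}
\begin{proof}
Let $u=\Re m$. We have $\sqrt{\Re(1+\zeta)}\leq\Re\sqrt{1+\zeta}\leq\sqrt{|1+\zeta|}$, so $u\leq m_0$ and $|m+2|\geq1+\sqrt{1-t^2}$. The first claim follows from $m(m+2)=\zeta$.

Next, $|m|\,|m+2|\leq t^2=m_0(m_0+2)$. Squaring and using $|m+2|^2=|m|^2+4u+4$, we get
$$
\big(|m|^2-m_0^2\big)\big(|m+2|^2+m_0^2\big)\leq4m_0^2(m_0-u).
$$
The second factor on the left is at least $1$, and $4m_0^2\leq t^4\leq t^2$. Hence $|m|^2-m_0^2\leq t^2(m_0-u)$, which is the square of the second claim.
\end{proof}

\begin{lemma}\label{key}
Let $0<\psi<\phi_0/2$, and let $\bm y\in\mathbb C^{n-1}$ have norm $t=\tan\psi$. Then
$$
\|F(\bm y)\|\geq\sigma\chi\,h(\phi_0-\psi)\,(1+t^2).
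$$
\end{lemma}
\begin{proof}
Put $\beta=\|\bm k\|$ and $\gamma=\cot\phi_0=\sqrt{\chi-1}$, and let $m_0$ be as in Lemma \ref{scalar}. By \eqref{chi}, \eqref{ids} and $\cot\phi_0\leq\cot2\psi$,
\begin{equation}\label{gb}
\nu/\sigma=2(\gamma^2-\beta^2)\geq0,\qquad t<1,\qquad 2\gamma t\leq1-t^2.
\end{equation}
Let $b=-\bm k^T\bm y$, so that $|b|\leq\beta t$, and define
$$
p=\frac{\beta t+\Re b}2,\qquad q=\frac{\Re(m\bar b)}{t^2}.
$$
For a unit vector $\bm z$, the matrix $2\bm z\bm z^H-I$ is unitary, so $|2(\bm k^T\bm z)(\bm z^H\bm y)+b|\leq\beta t$. Hence $\Re\bm z^H(I+\bm y\bm k^T)\bm z\geq1-p$, and the smallest singular value of $I+\bm y\bm k^T$ is at least $1-p$. Also,
$$
\|\bm y+m\bm k\|\geq t^{-1}\Re\bm y^H(\bm y+m\bm k)=t(1-q).
$$
Since $|m|\leq t^2$, both $p$ and $q$ are at most $\beta t<1$. By Lemma \ref{scalar},
$$
p+q=\frac{\beta t}2+\frac{\Re\big((m+t^2/2)\bar b\big)}{t^2}\leq\beta t+\frac{\beta m_0}t.
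$$
Consequently,
\begin{align*}
(1-p)(1-q)&=(1-\beta t)(1+\beta t-p-q)+(\beta t-p)(\beta t-q)\\
&\geq(1-\beta t)(1-\beta m_0/t).
\end{align*}
It now follows from \eqref{F} and \eqref{gb} that
\begin{align*}
\|F(\bm y)\|/\sigma&\geq(1-\beta t)(t-\beta m_0)-2(\gamma^2-\beta^2)|m|t\\
&=(1-\gamma t)(t-\gamma m_0)+(\gamma-\beta)\big[t^2+m_0-(\gamma+\beta)t\,(m_0+2|m|)\big].
\end{align*}
The bracket is nonnegative, because $(\gamma+\beta)t\leq1-t^2$ by \eqref{gb}, and $2|m|(1-t^2)\leq t^2$ by Lemma \ref{scalar}. Finally,
\begin{align*}
\frac{(1-\gamma t)(t-\gamma m_0)}{1+t^2}
&=(\cos\psi-\gamma\sin\psi)\big(\sin\psi-\gamma(1-\cos\psi)\big)\\
&=\frac{\sin(\phi_0-\psi)}{\sin\phi_0}\cdot\frac{\cos(\phi_0-\psi)-\cos\phi_0}{\sin\phi_0}=\chi\,h(\phi_0-\psi).
\end{align*}
\end{proof}

The main theorem of this section follows.

\begin{theorem}\label{lower}
Let \eqref{trs} be in the easy case with $\la_*>0$, and put $r=\sigma\chi\Phi(\chi)$. For every direction, the following hold.
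\begin{itemize}
\item[\rm(i)] The functions $\bm x(\e)$ and $\la(\e)$ are holomorphic in $|\e|<r$. Hence $R\geq r\geq\sigma/\sqrt{27\chi}$.
\item[\rm(ii)] If $\e$ is real, $0<\psi<\phi_0/2$ and $|\e|<\sigma\chi h(\phi_0-\psi)$, then $\bm x(\e)$ is the only real solution of \eqref{kkt} whose angle with $\bm x_*$ is less than $\psi$.
\item[\rm(iii)] If $\e$ is real and $|\e|<r$, then the angle $\psi_\e$ between $\bm x(\e)$ and $\bm x_*$ satisfies $\psi_\e<\phi_0/2$ and $\sigma\chi h(\phi_0-\psi_\e)\leq|\e|$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $0<\psi<\phi_0/2$. Lemma \ref{key}, applied at every radius up to $\tan\psi$, shows that $\bm0$ is the only zero of $F$ in $\|\bm y\|\leq\tan\psi$. It is simple, since the Jacobian there is $H$.

Let $|\e|<\sigma\chi h(\phi_0-\psi)$. By \eqref{F} and Lemma \ref{key}, $\|\e F_1\|<\|F\|$ on $\|\bm y\|=\tan\psi$. By Lemma \ref{rouche}, $F+\e F_1$ has exactly one zero $\bm y(\e)$ in this ball, and its Jacobian there is nonsingular. The implicit function theorem and uniqueness show that $\bm y(\e)$ is holomorphic in $\e$. Uniqueness also shows that it is real for real $\e$. Formulas \eqref{chart} and \eqref{lam} now give $\bm x(\e)$ and $\la(\e)$.

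By Lemma \ref{Philem}, the supremum of $h(\phi_0-\psi)$ over $0<\psi<\phi_0/2$ is $\Phi(\chi)$, and $\chi\Phi(\chi)\geq1/\sqrt{27\chi}$. This proves (i). The real unit vectors at an angle less than $\psi$ from $\bm x_*$ are exactly those given by \eqref{chart} with real $\bm y$ and $\|\bm y\|<\tan\psi$, which proves (ii). For (iii), apply Lemma \ref{key} and \eqref{F} to the equality $\|F(\bm y(\e))\|=|\e|\,\|F_1(\bm y(\e))\|$; the case $\psi_\e=0$ is trivial.
\end{proof}

\begin{remark}\label{kato}\rm
With $\ell$ and $\nu$ defined by \eqref{ids}, the proof uses only $\|\bm x_*\|=1$, $A_*\bm x_*=-\bm g$, $A_*\succcurlyeq\bm O$ and $H\succ\bm O$. It therefore also covers the branch of \eqref{kkt} through a boundary solution in the hard case, provided that $\sigma>0$. In particular, let $\bm g=\bm0$ and let the smallest eigenvalue of $A$ be simple; after a shift, it is negative. Then $\sigma$ is the spectral gap and $\chi=1$. Part (i) becomes Kato's radius $\sigma/2$ \cite{Kato}, and (iii) becomes the Davis--Kahan inequality $\sin2\psi_\e\leq2|\e|/\sigma$ \cite{DK}.
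\end{remark}

\begin{remark}\rm
Convergence does not imply global optimality. If the perturbed problem passes through the hard case, or if $\la(\e)$ changes sign, the sum of the series still solves \eqref{kkt}, but it need not solve the TRS. Example \ref{ex1} shows that $R$ can be much smaller or much larger than the distance to the hard case.
\end{remark}

\section{When the Perturbation Series Diverges}
All directions in this section have $E=\bm O$. For these it does not matter which of the two series is considered.

\begin{lemma}\label{same}
If $E=\bm O$, the series of $\bm x(\e)$ and $\la(\e)$ have the same radius of convergence.
\end{lemma}
\begin{proof}
By \eqref{lam}, $\la$ is holomorphic wherever $\bm x$ is. Conversely, let $\la$ be holomorphic in a disc centered at $0$. Let $\alpha$ be an eigenvalue of $A$ with eigenprojection $\Pi$. Since $\alpha+\la_*>0$, the function $\Pi\bm x=-\Pi\bm g(\e)/(\alpha+\la(\e))$ is meromorphic in the disc, and the identity $\bm x^T\bm x=1$ persists.

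Suppose that $\alpha+\la(\e)$ has a zero of order $j\geq1$ at $\e_0$. The other spectral components of $\bm x$ are holomorphic at $\e_0$, so $\bm g(\e)^T\Pi\bm g(\e)$ vanishes there to order at least $2j$. This is a real polynomial of degree at most $2$. Hence either $\Pi\bm g(\e)\equiv\bm0$, or $j=1$, $\e_0$ is real and $\Pi\bm g(\e_0)=\bm0$. In both cases the singularity is removable.
\end{proof}

\subsection{The case of an arbitrary problem}
We show that the radius in Theorem \ref{lower} is within a constant factor of $R$ on every problem. The idea is to bound the real part of the multiplier at all complex solutions of \eqref{kkt}, and then to show that this bound is incompatible with holomorphy in a large disc.

\begin{lemma}\label{apriori}
Let $E=\bm O$ and $\|\bm e\|\leq1$. Every complex solution $(\e,\bm x,\la)$ of \eqref{kkt} satisfies
$$
\Re(\la-\la_*)\leq\max\{2\sigma,\sqrt\chi\,|\e|\}.
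$$
\end{lemma}
\begin{proof}
Suppose that $\xi=\Re\delta\geq2\sigma$. Use a real orthonormal eigenbasis of $A_*$, with eigenvalues $\mu_i$, and let $x_i$ and $e_i$ be the coordinates of $\bm x_*$ and $\bm e$. Put $D_i=\xi/(\mu_i+\xi)\in(0,1]$. We have $(A_*+\delta I)\bm x=A_*\bm x_*-\e\bm e$ and $|\mu_i+\delta|\geq\mu_i+\xi$. By convexity of $|\cdot|^2$,
$$
1\leq\|\bm x\|^2\leq\sum_i\Big|(1-D_i)x_i-D_i\frac{\e e_i}\xi\Big|^2\leq1-\sum_iD_ix_i^2+\frac{|\e|^2}{\xi^2}.
$$
That is, $\xi^3\,\bm x_*^T(A_*+\xi I)^{-1}\bm x_*\leq|\e|^2$. Next, $\bm w^T(A_*+\xi I)\bm w=\nu+\xi\ell^2\leq\xi\chi$, because $\xi\geq2\sigma$. The Cauchy--Schwarz inequality gives
$$
1=(\bm w^T\bm x_*)^2\leq\xi\chi\cdot\bm x_*^T(A_*+\xi I)^{-1}\bm x_*\leq\chi|\e|^2/\xi^2.
$$
\end{proof}

The next lemma is classical. Part (i) is Carath\'eodory's coefficient inequality, and part (ii) is a form of Landau's theorem on bounded functions; see \cite{Ne}.

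\begin{lemma}\label{classical}
Let $\delta(\e)=\sum_{j\geq1}\delta_j\e^j$ have real coefficients, converge for $|\e|<T$, and satisfy $\Re\delta<W$ there. Then
\begin{itemize}
\item[\rm(i)] $|\delta_2|T^2\leq2W$;
\item[\rm(ii)] if $0<-\delta_1T<2W$, there is $\e_1\in(0,T)$ such that $\delta'\leq0$ on $[0,\e_1]$ and $-\delta(\e_1)\geq\delta_1^2T^2/(8W)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $0<\rho<T$, the nonnegative function $W-\Re\delta(\rho e^{\mathrm i\theta})$ of $\theta$ has mean $W$, and its second Fourier coefficient is $-\delta_2\rho^2/2$. This gives (i).

For (ii), the function $f(z)=-\delta(Tz)/(2W-\delta(Tz))$ maps the unit disc into itself. By the Schwarz lemma, $f(z)=zu(z)$, where $|u|<1$ and $u_0=u(0)=-\delta_1T/(2W)\in(0,1)$. For $0\leq z\leq u_0/2$, the Schwarz--Pick lemma gives
$$
u(z)\geq\frac{u_0-z}{1-u_0z}\geq u_0-z\geq z,\qquad |u'(z)|\leq\frac{1-u(z)^2}{1-z^2}\leq1.
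$$
Thus $f'=u+zu'\geq0$ on this interval, and $f(u_0/2)\geq u_0^2/4$. Since $-\delta(Tz)=2Wf(z)/(1-f(z))$, we may take $\e_1=Tu_0/2$.
\end{proof}

In the other direction, the multiplier cannot decrease far along a smooth branch.

\begin{lemma}\label{blow}
Let $E=\bm O$, $\|\bm e\|=1$ and $\bm e^TG\bm e>0$. Suppose that the perturbation series converge on a disc that contains $[0,\e_1]$ in its interior, and that $\la'\leq0$ on $[0,\e_1]$. Then $\la_*-\la(\e_1)<1/(3\,\bm e^TG\bm e)$.
\end{lemma}
\begin{proof}
Let $B=A+\la(\e)I$. Differentiating \eqref{kkt} twice along the real axis gives
$$
B\bm x'+\la'\bm x=-\bm e,\quad B\bm x''+2\la'\bm x'+\la''\bm x=\bm0,\quad \bm x^T\bm x'=0,\quad \bm x^T\bm x''=-\|\bm x'\|^2.
$$
Put $q=-\bm e^T\bm x'$. Then $|q|\leq\|\bm x'\|$, and $q(0)=\bm e^TG\bm e$ by \eqref{first}. On $[0,\e_1]$,
$$
q'=(B\bm x'+\la'\bm x)^T\bm x''=-3\la'\|\bm x'\|^2\geq-3\la'q^2\geq0.
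$$
Hence $q>0$ and $(1/q)'\leq3\la'$. Integration gives $0<1/q(\e_1)\leq1/q(0)+3(\la(\e_1)-\la_*)$.
\end{proof}

\begin{theorem}\label{upper}
Let \eqref{trs} be in the easy case with $\la_*>0$, and let $E=\bm O$. For at least one of the two vectors
$$
\bm e=\bm v\qquad\text{and}\qquad\bm e=\frac{\bm v+\bm w/\ell}{\|\bm v+\bm w/\ell\|},
$$
the series of $\bm x(\e)$ and $\la(\e)$ have radius of convergence less than $13\sigma/\sqrt\chi$.
\end{theorem}
\begin{proof}
Put $W=13\sigma$ and $T=W/\sqrt\chi$. If the claim fails, then by Lemma \ref{same} both series converge for $|\e|<T$ for both vectors. Their sums satisfy \eqref{kkt} by the identity theorem. By Lemma \ref{apriori}, $\delta(\e)=\la(\e)-\la_*$ satisfies $\Re\delta<W$ in this disc.

(i) Let $\bm e=\bm v$. The terms of order $\e^2$ in \eqref{fix}, together with \eqref{first} and \eqref{v}, give
$$
\delta_2=\frac\nu2\|G\bm e\|^2-(\bm w^T\bm e)(\bm w^TG\bm e)=\frac1\sigma\Big(\frac\nu{2\sigma}-a^2\Big).
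$$
By Lemma \ref{classical} (i),
\begin{equation}\label{u1}
\Big(\frac\nu{2\sigma}-a^2\Big)T^2\leq2W\sigma.
\end{equation}

(ii) Let $\bm e$ be the second vector. Then $\bm v^T\bm e=\bm w^T\bm e/\ell=\sqrt{(1+a/\ell)/2}$. We have $\delta_1=-\bm w^T\bm e$, so $0<-\delta_1T\leq\ell T\leq W$. Since $G\succcurlyeq\bm v\bm v^T/\sigma$,
$$
\delta_1^2\cdot\bm e^TG\bm e\geq\frac{(\ell+a)^2}{4\sigma}\geq\frac{\ell^2+a^2}{4\sigma}.
$$
Lemmas \ref{classical} (ii) and \ref{blow} show that $\delta_1^2T^2/(8W)<1/(3\,\bm e^TG\bm e)$. Therefore
\begin{equation}\label{u2}
(\ell^2+a^2)T^2<\frac{32}3W\sigma.
\end{equation}

The sum of \eqref{u1} and \eqref{u2} is $\chi T^2<\frac{38}3W\sigma$. But $\chi T^2=W^2=13W\sigma$, which is a contradiction.
\end{proof}

Theorems \ref{lower} and \ref{upper} together prove \eqref{main1}.

\subsection{The case of the worst problem with a given condition number}
We now show that Theorem \ref{lower} is sharp, and that it gives the exact worst case in terms of $s(\bm x_*)$.

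\begin{theorem}\label{exact}
Fix $n\geq2$, and consider problems \eqref{trs} in the easy case with $\la_*>0$.
\begin{itemize}
\item[\rm(i)] For every $s\geq1$, there is a family of such problems along which $\chi\to s$ and $R/\sigma\to s\Phi(s)$. In particular, the infimum of $R\sqrt\chi/\sigma$ over all such problems is $1/\sqrt{27}$.
\item[\rm(ii)] For every $s\geq2$, the infimum of $R/\|A_*\|$ over those with $s(\bm x_*)\leq s$ is $\Phi(s)$.
\end{itemize}
The same holds if $R$ is defined by the series of $\la(\e)$.
\end{theorem}
\begin{proof}
Let $\phi_0$, $h$ and $\phi_1$ be as in \eqref{h} and Lemma \ref{Philem}. For $n=2$ and $0<\mu<1$, take $\la_*=1$, $E=\bm O$ and
$$
A_*=\begin{pmatrix}1&\\&\mu\end{pmatrix},\qquad
\bm x_*=\begin{pmatrix}\cos\phi_0\\ \sin\phi_0\end{pmatrix},\qquad
\bm e=\begin{pmatrix}-\sin\phi_1\\ \cos\phi_1\end{pmatrix},
$$
so that $A=A_*-I$ and $\bm g=-A_*\bm x_*$. Then $\|A_*\|=1$ and $\sigma=\sin^2\phi_0+\mu\cos^2\phi_0$, so $s(\bm x_*)\leq s$. As $\mu\to0$, we have $\sigma\to1/s$, $\bm w\to(0,\sqrt s)^T$ and $\nu\to0$. Hence $\chi\to s$.

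Suppose that the series of $\bm x(\e)$ converges for $|\e|<T$. For real $\e$, write $\bm x(\e)=(\cos\phi(\e),\sin\phi(\e))^T$, where $\phi$ is smooth and $\phi(0)=\phi_0$. Multiply the first equation in \eqref{kkt} by $(-\sin\phi,\cos\phi)$. As long as $\phi(\e)$ lies in a small neighborhood of $[0,\phi_0]$, on which $\cos(\phi-\phi_1)>0$, we obtain
\begin{equation}\label{Xi}
\e=\Xi_\mu(\phi(\e)),\qquad \Xi_\mu(\phi)=\frac{h(\phi)+\mu\cos\phi\,(\sin\phi_0-\sin\phi)}{\cos(\phi-\phi_1)}.
\end{equation}
Since $h''+h=-\frac32\sin2\phi$, we have
$$
\big(\Xi_0'(\phi)\cos^2(\phi-\phi_1)\big)'=(h''+h)\cos(\phi-\phi_1)<0\quad\text{on }(0,\phi_0).
$$
Moreover, $\Xi_0'(\phi_1)=h'(\phi_1)=0$. Thus the maximum of $\Xi_0$ on $[0,\phi_0]$ is $\Xi_0(\phi_1)=\Phi(s)$, and $\Xi_0$ vanishes at both endpoints. For small $\mu$, it follows that $\Xi_\mu$ attains its maximum on $[0,\phi_0]$ at an interior point $\widehat\phi$, and that this maximum tends to $\Phi(s)$ as $\mu\to0$.

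Now $\Xi_\mu'(\phi_0)=-\sigma/\cos(\phi_0-\phi_1)<0$, so $\phi(\e)\in(\widehat\phi,\phi_0)$ for small $\e>0$. It cannot return to $\phi_0$ at a positive $\e$, because $\Xi_\mu(\phi_0)=0$. It cannot reach $\widehat\phi$, because $\Xi_\mu'(\widehat\phi)=0$ while \eqref{Xi} gives $\Xi_\mu'(\phi(\e))\phi'(\e)=1$. Hence $\e\leq\Xi_\mu(\widehat\phi)$ for all $\e\in(0,T)$, and so
\begin{equation}\label{limsup}
\limsup_{\mu\to0}R\leq\Phi(s).
\end{equation}
For $n>2$, append an identity block to $A_*$ and zeros to $\bm x_*$ and $\bm e$. This leaves $\|A_*\|$, $\sigma$, $\chi$ and the branch unchanged.

Part (i) follows from \eqref{limsup}, Theorem \ref{lower}, Lemma \ref{Philem} and the continuity of $\Phi$. For (ii), consider any problem with $s(\bm x_*)\leq s$, where $s\geq2$. Then $\chi\leq s$ by Lemma \ref{chis}, and $s\mapsto s\Phi(s)$ is decreasing by Lemma \ref{Philem}. Theorem \ref{lower} gives
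$$
R\geq\sigma\chi\Phi(\chi)\geq\sigma s\Phi(s)\geq\|A_*\|\Phi(s),
$$
and \eqref{limsup} shows that this cannot be improved. The statement about $\la(\e)$ follows from Theorem \ref{lower} (i) and Lemma \ref{same}.
\end{proof}

\begin{remark}\rm
In this family, the second entry of $\bm g(\e)$ is negative for all $\e\leq0$, and $A$ has a negative eigenvalue. So the perturbed TRS is in the easy case, with a positive multiplier, on the whole half-line $\e\leq0$. Its global solution is real analytic there, and yet its series diverges once $|\e|$ exceeds $\Phi(s)+o(1)$.
\end{remark}

\section{The Remainder of the First-Order Expansion}
The scale $\sigma/\sqrt\chi$ also governs the accuracy of the first-order formula for real perturbations. For $0<\tau\leq1/(6\sqrt\chi)$ we have $\sigma\tau<r$, and we define
$$
\mathcal E(\tau)=\sup\big\{\|\bm x(\e)-\bm x_*-\e\bm x'(0)\|:\ (E,\bm e)\text{ a direction},\ \e\in\mathbb R,\ |\e|\leq\sigma\tau\big\}.
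$$
By \eqref{first}, the largest norm of the linear term over the same set is $\tau$.

\begin{theorem}\label{rem}
Let \eqref{trs} be in the easy case with $\la_*>0$, and let $0<\tau\leq1/(6\sqrt\chi)$. Then
$$
\frac19\Big(\ell\tau^2+\frac\nu\sigma\tau^3\Big)\leq\mathcal E(\tau)\leq19\Big(\ell\tau^2+\frac\nu\sigma\tau^3\Big).
$$
The lower bound holds for a perturbation with $E=\bm O$ for which the perturbed TRS is in the easy case and $\bm x(\e)$ is its global solution.
\end{theorem}
\begin{proof}
Take $s=\chi$ in \eqref{h}. For $0\leq\psi<\phi_0/2$,
$$
\chi h(\phi_0-\psi)=\frac{\sin(\phi_0-\psi)}{\sin\phi_0}\cdot\frac{\sin(\phi_0-\psi/2)}{\sin\phi_0}\cdot2\sin\frac\psi2.
$$
The sine is increasing and concave on $[0,\pi/2]$, so
\begin{equation}\label{chord}
\frac38\cdot2\sin\frac\psi2\leq\chi h(\phi_0-\psi)\leq2\sin\frac\psi2.
\end{equation}
Here $2\sin(\psi/2)$ is the distance between two unit vectors at an angle $\psi$.

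(i) We first prove the upper bound. Theorem \ref{lower} (iii) and \eqref{chord} give $\|\bm d\|\leq8\tau/3$. Thus $1+\bm w^T\bm d\geq1-8\ell\tau/3>1/2$. The second equation in \eqref{fix} reads $\delta(1+\bm w^T\bm d)=\nu c-\e\bm w^T(E\bm x+\bm e)$, so $|\delta|\leq\nu\|\bm d\|^2+2\ell\sigma\tau$. The first one gives
\begin{equation}\label{remid}
\bm d-\e\bm x'(0)=-G(\e E+\delta I)\bm d-c\,\bm w.
\end{equation}
Since $\ell\geq1$, the norm of \eqref{remid} is at most
$$
\Big(3\ell\tau+\frac\nu\sigma\|\bm d\|^2\Big)\|\bm d\|+\frac\ell2\|\bm d\|^2\leq\frac{104}9\ell\tau^2+\frac{512}{27}\frac\nu\sigma\tau^3.
$$

(ii) For the lower bound, we choose the perturbed solution first. Let $\theta=3\tau/4$, so that $a\theta\leq\ell\theta\leq\sqrt\chi\,\theta\leq1/8$. The polynomial $\ell^2c^2-2(1+a\theta)c+\theta^2$ is positive at $c=2\theta^2/5$ and negative at $c=3\theta^2/5$. Let $c$ be a root between these points, and put
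$$
\bm d=\theta\bm v-c\,\bm w,\qquad\delta=\sigma a\theta+\nu c,\qquad\e=\sigma\tau,\qquad\e\bm e=-\sigma\theta\bm v-\delta\bm d,\qquad E=\bm O.
$$
Then $\|\bm d\|^2=2c$ and $\bm x_*^T\bm d=-c$, so $\bm x=\bm x_*+\bm d$ is a unit vector. Moreover,
$$
\|\bm d\|\leq1.1\,\theta<\tau,\qquad 0\leq\frac\delta\sigma\leq\frac18+\frac65\chi\theta^2\leq\frac15,\qquad\|\bm e\|\leq\frac34(1+0.22)<1.
$$
Here $\bm p=-\sigma\theta\bm v$, so \eqref{fix} holds, and therefore \eqref{kkt} holds with $\la=\la_*+\delta$. Since $\delta\geq0$, Theorem \ref{opt} shows that $\bm x$ solves the perturbed TRS, which is in the easy case.

To see that $\bm x=\bm x(\e)$, choose $\psi\in(0,\phi_0/2)$ with $\chi h(\phi_0-\psi)>\tau$; this is possible because $\sigma\tau<r$. By \eqref{chord}, $\|\bm d\|<2\sin(\psi/2)$, so Theorem \ref{lower} (ii) applies.

By \eqref{remid}, the remainder is $-c(I-\delta G)\bm w-(\delta\theta/\sigma)\bm v$. The two terms have a nonnegative inner product, because $\bm v^T(I-\delta G)\bm w=(1-\delta/\sigma)a\geq0$. Their norms are at least $4c\ell/5$ and $\nu c\theta/\sigma$, respectively. Hence
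$$
\mathcal E(\tau)\geq\frac c{\sqrt2}\Big(\frac45\ell+\frac34\frac\nu\sigma\tau\Big)\geq\frac{27}{160\sqrt2}\Big(\ell\tau^2+\frac\nu\sigma\tau^3\Big),
$$
and the last constant exceeds $1/9$.
\end{proof}

\begin{remark}\rm
At $\tau=1/(6\sqrt\chi)$ we have $\ell\tau+(\nu/\sigma)\tau^2\geq2\chi\tau^2=1/18$, so $\mathcal E(\tau)\geq\tau/162$. On every problem, then, the worst remainder becomes a fixed fraction of the worst linear term at a perturbation size comparable to $R$.
\end{remark}

\section{Examples}
The first example compares $R$ with the quantities studied in \cite{FW}. The second concerns the hypothesis $s\geq2$ in Theorem \ref{exact} (ii).

\begin{example}\label{ex1}\rm
Let $\la_*=1$ and $A_*=\mathrm{diag}(1,\mu,\mu)$, where $0<\mu\ll1$. Consider the two problems with $\bm g=-A_*\bm x_*$ and
$$
\text{(a)}\quad\bm x_*=(0,0,1)^T,\qquad\qquad\text{(b)}\quad\bm x_*=(1,0,0)^T.
$$
They have the same matrix and the same multiplier, and $\sigma=\mu$ for both. By \eqref{main1} we obtain the following table.
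\begin{center}
\begin{tabular}{c|c|c|c|c|c}
\hline
&$s(\la_*)$&$s(\bm x_*)$&$\kappa(A_*)$&$\chi$&order of $R$\\
\hline
Problem (a)&$1$&$1/\mu$&$1/\mu$&$3/2$&$\mu$\\
Problem (b)&$1$&$1/\mu$&$1/\mu$&$1+1/(2\mu)$&$\mu^{3/2}$\\
\hline
\end{tabular}
\end{center}
Thus no function of $\|A_*\|$, $s(\la_*)$, $s(\bm x_*)$ and $\kappa(A_*)$ determines $R$ up to a constant factor.

For Problem (b), the threshold $\eta_1$ of \cite[Theorem 2.3]{FW}, below which the easy case is preserved, is asymptotic to $\mu/5$. It exceeds $R$ by a factor of order $\mu^{-1/2}$.

The opposite happens in \cite[Example 1]{FW}, where $A_*=\mathrm{diag}(2,\gamma)$ with $0<\gamma\ll1$, and $\bm x_*$ is parallel to $(1,2)^T$. There $\sigma=(8+\gamma)/5$ and $s(\bm x_*)<5/4$. Lemma \ref{chis} and Theorem \ref{lower} give $R\geq\sigma/\sqrt{54}>1/5$. Yet deleting the second entry of $\bm g$, a perturbation of size less than $\gamma$, produces the hard case.
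\end{example}

\begin{example}\label{ex2}\rm
Let $\la_*=1$, $A_*=I$, $\bm x_*=(1,1)^T/\sqrt2$, $E=\mathrm{diag}(1,-1)$ and $\bm e=\bm0$. Then $s(\bm x_*)=1$, and \eqref{kkt} gives $\la^2+\e^2=(\la^2-\e^2)^2$. Hence
$$
\la(\e)^2-\e^2=\frac{1+\sqrt{1+8\e^2}}2,
$$
and $R\leq1/\sqrt8<1/2=\Phi(1)$. So \eqref{main2} is false at $s=1$, and some restriction on $s$ is needed.
\end{example}

\section{Conclusion}
We have determined how far the perturbation expansion of a TRS reaches in the easy case with a positive multiplier. First, its radius of convergence in the worst direction lies between $\sigma/\sqrt{27\chi}$ and $13\sigma/\sqrt\chi$. Second, the infimum of the relative radius over the problems with $s(\bm x_*)\leq s$ is exactly $\Phi(s)$ for $s\geq2$. Third, for perturbations of size at most $\sigma/(6\sqrt\chi)$, the worst remainder of the first-order formula for the solution is known up to absolute constants. The first and third results involve the number $\nu=1/(\bm x_*^TA_*^{-1}\bm x_*)$, which the first-order condition numbers do not determine.

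Two questions remain open. We do not know the best constant in place of $13$. We also do not know the infimum in \eqref{main2} for $1<s<2$.

\end{document}
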